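# Existence Thresholds for Projected Wasserstein-Fisher-Rao Equilibria in Hawkes Background-Intensity Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected Wasserstein-Fisher-Rao equations proposed by Bañales and Jaramillo for estimating the background intensity of a Hawkes process. Their consistency theorem assumes that the tangent spaces become dense and that empirical equilibria exist with high probability. On their class of Gaussian convolutions, and in every dimension, we show that these assumptions are compatible if and only if the true background is not a finite Gaussian mixture. For a finite mixture, the first assumption forces the probability in the second to zero, whatever manifolds are used. We then consider Gaussian-mixture manifolds on the line, with a log-Lipschitz spatial triggering kernel and a true mixing measure that is not singular. At horizon $T$, equilibria with $k$ components exist up to a sharp threshold $k\sim\log T/(2\log\log T)$, and not beyond it. For large $k$, every such equilibrium has error $k^{-k}e^{O(k)}$. Just below the threshold, this gives unconditional consistency at the rate $T^{-1/2+o(1)}$.

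**Keywords:** Hawkes processes, ETAS models, Wasserstein-Fisher-Rao flows, Gaussian mixtures, estimating equations, Chebyshev systems.

## 1. Introduction

The purpose of this paper is to determine how far the projected Wasserstein-Fisher-Rao (WFR) estimator of Bañales and Jaramillo [2] can be refined before it ceases to exist. We treat first arbitrary statistical manifolds, and then the Gaussian mixtures used in their implementation.

The statistical problem is to recover the background density $\rho_\star$ of a Hawkes process from the events observed up to time $T$, when the triggering mechanism is known. Let $x_q$ be the location of the $q$-th event and $b_q$ the excitation it receives. The WFR gradient of the log-likelihood at a candidate density $\rho$ is the distribution

$$\langle\mathcal A_T(\rho),\phi\rangle=\frac1T\sum_q\frac{\rho(x_q)L_\rho\phi(x_q)}{\rho(x_q)+b_q}-\int\rho L_\rho\phi\,dx,\qquad L_\rho\phi=-\frac{\kappa_W}{\rho}\nabla\cdot(\rho\nabla\phi)+\kappa_{FR}\phi. \tag{1.1}$$

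An *equilibrium* on a finite-dimensional manifold $\mathcal M$ of densities is a point $\rho\in\mathcal M$ such that $\mathcal A_T(\rho)$ vanishes on $T_\rho\mathcal M$.

Theorem 5.3 of [2] shows that equilibria in a compact class $\mathcal K$ are consistent, provided that the tangent spaces become dense and that equilibria exist with probability tending to one. Proposition 5.4 of [2] supplies a suitable class $\mathcal K$ of Gaussian convolutions. The two provisos are left open there, as are convergence rates. The provisos compete, since each new tangent direction is another equation to be solved inside $\mathcal K$.

### 1.1. Existing results on the size of fitted mixtures

The closest results concern the non-parametric maximum likelihood estimator from $n$ independent observations. Polyanskiy and Wu [12] showed that on the line it has $O(\log n)$ components. For centers in a cube, Han, Shen and Wu [3] obtained the bound $O_{\mathbb P}((\log n/\log\log n)^d)$, and $O_{\mathbb P}(1)$ for a finite true mixture. The latter uses the parametric rate of Zhang and Volgushev [17], who also found a dichotomy between finite and infinite mixtures for the likelihood ratio. Our non-existence proofs share a principle with [3]: a fitting error of low complexity cannot cancel a Gaussian fluctuation.

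These support bounds are one-sided, and the argument of [3] starts from error estimates that follow from likelihood maximization. The projected equations are not stationarity conditions for the likelihood. Both the existence and the error of their solutions must therefore be derived from the equations alone.

In this respect the problem resembles the method of moments, whose solvability was studied by Lindsay [7] and by Wu and Yang [16]. The latter observed that it fails with positive probability when the order is overspecified. Balanov and Bendory [1] analyzed stationary points of the population likelihood by counting sign changes. That method does not extend to $\kappa_W>0$, because $L_\rho$ can create sign changes. Best approximation by finite Gaussian mixtures was studied by Ma, Wu and Yang [8].

### 1.2. Existence of equilibria

#### 1.2.1. Arbitrary manifolds

Theorem 3.1 shows that, on the Gaussian class, the two provisos can hold together exactly when the true mixing measure has infinite support. The conditional theorem is thus vacuous on this class whenever the truth is a finite mixture, as it is in the simulated example of [2]. No choice of manifolds avoids this.

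#### 1.2.2. Gaussian mixtures on the line

Let $k_T>1$ solve $k_T^{2k_T}=T$, so that $k_T\sim\log T/(2\log\log T)$. Theorem 5.1 locates the transition from existence to non-existence at $k_T$ components, within a window of width $O(k_T/\log k_T)$. It also gives matching upper and lower bounds on the error of every equilibrium with sufficiently many components. The ratio $\kappa_W/\kappa_{FR}$ is arbitrary. The main tool is a stability estimate between Gaussian tangent spaces with unrelated centers.

Section 2 fixes the model, and Section 3 treats arbitrary manifolds. Section 4 describes the Gaussian tangent spaces, and Section 5 proves the threshold. Section 6 discusses the scope of the results. The propositions are proved in the appendices.

## 2. Model and projected equations

We recall the setting of [2] and then separate the empirical gradient into a martingale and a drift. Throughout, $\kappa_W\ge0$, $\kappa_{FR}>0$ and $\beta>d/2+2$.

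### 2.1. The ETAS model and the Gaussian class

The observed process $\eta$ on $(0,\infty)\times\mathbb R^d$ starts with empty history and has intensity

$$\lambda_\star(t,x)=\rho_\star(x)+B_t(x),\qquad B_t(x)=\sum_{t_i<t}\kappa(r_i)\,g(t-t_i)\,f(x-x_i;r_i).$$

Here $g(t)=(p-1)c_0^{p-1}(t+c_0)^{-p}$ with $p>1$, and $f(\cdot;r)$ is a probability density. The marks $r_i$ are identically distributed and independent of the past, $\kappa$ is positive, and $\mathfrak n=\mathbb E[\kappa(r_1)]<1$. The process is a superposition of independent families founded by Poisson immigrants [4]. Placing immigrants on the whole time axis gives the stationary excitation $B_t^\circ$. Sections 2 and 3 also apply to the Poisson case $B\equiv0$.

After a dilation, we may take the bandwidth equal to one. Let $\chi$ be the standard Gaussian density and $\chi_y=\chi(\cdot-y)$. Fix $D>0$ and $0<a<b$, and let

$$\mathcal K=\{\chi*\xi:\ \xi\ge0,\ \operatorname{supp}\xi\subset\{|y|\le D\},\ a\le\xi(\mathbb R^d)\le b\}.$$

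We assume $\rho_\star=\chi*\xi_\star\in\mathcal K$ and $a<\xi_\star(\mathbb R^d)<b$. The strict inequalities are used only in existence statements. Every $\rho\in\mathcal K$ satisfies

$$C^{-1}e^{-D|x|}\le\rho(x)/\chi(x)\le Ce^{D|x|},\qquad|\nabla\log\rho(x)+x|\le D. \tag{2.1}$$

The positive constants $C,c$ may change from line to line. They never depend on $T$, on the candidate density, or on the number or position of the centers. We use the norm

$$\|h\|=\max_{|\alpha|\le\lceil\beta\rceil}\ \sup_x\ e^{|x|^2/4}|\partial^\alpha h(x)|.$$

It controls the $H^\beta$ and $L^1$ norms, and $\mathcal K$ is convex and compact for it. The norm of $H^{-\beta}$ is written $\|\cdot\|_{-\beta}$.

### 2.2. The two hypotheses

Fix $\beta'>\beta$ and let $\mathcal X$ be the space with norm $\|\phi\|_{H^{\beta'}}+\||x|\phi\|_{L^2}$. It is densely and compactly embedded in $H^\beta$ [2, Appendix C]. A subspace $V\subset H^\beta$ has *accuracy* $\varepsilon$ if every $\phi\in\mathcal X$ is within $H^\beta$-distance $\varepsilon\|\phi\|_{\mathcal X}$ of $V$. For manifolds $\mathcal M^{(n)}$ and horizons $T_n\to\infty$, the hypotheses in question are the following.

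- **(H1)** The tangent spaces at all points of $\mathcal M^{(n)}\cap\mathcal K$ have accuracy $\varepsilon_n$, where $\varepsilon_n\to0$.
- **(H2)** The probability that $\mathcal M^{(n)}$ has an equilibrium in $\mathcal K$ at horizon $T_n$ tends to one.

The equations are measurable in the data and continuous on a $\sigma$-compact parameter set. An equilibrium can therefore be selected measurably whenever one exists.

### 2.3. Martingale decomposition

Define

$$\mathfrak p_{T,\rho}=\frac1T\int_0^T\frac{\rho}{\rho+B_t}\,dt,\qquad\langle\mathcal L_{T,\rho}h,\phi\rangle=\int\mathfrak p_{T,\rho}\,h\,L_\rho\phi\,dx.$$

Define $\mathcal L_\rho$ in the same way from $\mathfrak p_\rho=\mathbb E[\rho/(\rho+B_0^\circ)]$, which is positive almost everywhere. Compensating the sum in (1.1) gives

$$\mathcal A_T(\rho)=M_T(\rho)+\mathcal L_{T,\rho}(\rho_\star-\rho),\qquad\langle M_T(\rho),\phi\rangle=\frac1T\int_0^T\!\!\int\frac{\rho L_\rho\phi}{\rho+B_t}\,d\tilde\eta, \tag{2.2}$$

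where $d\tilde\eta=d\eta-\lambda_\star\,dt\,dx$. We also put

$$W_T=\sqrt T\,M_T(\rho_\star),\qquad\varsigma(\phi)^2=\int\rho_\star\,\mathfrak p_{\rho_\star}(L_{\rho_\star}\phi)^2\,dx.$$

Operator norms below are taken from $\|\cdot\|$ to $\|\cdot\|_{-\beta}$.

**Proposition 2.1.**

(a) *The operators $\mathcal L_{T,\rho}$ and $\mathcal L_\rho$ have norm at most $C$. They change by at most $C\|\rho-\gamma\|^{1/2}$ when $\rho\in\mathcal K$ is replaced by $\gamma\in\mathcal K$. Each $\mathcal L_\rho$ is injective.*

(b) *We have $\mathbb E\|\mathcal L_{T,\rho}-\mathcal L_\rho\|\le CT^{-c}$, and $\sup_{\rho\in\mathcal K}\|\mathcal L_{T,\rho}-\mathcal L_\rho\|\to0$ in probability.*

(c) *With probability tending to one, for all $\rho\in\mathcal K$,*

$$\|M_T(\rho)\|_{-\beta}\le\frac{(\log T)^{d+3}}{\sqrt T},\qquad\|M_T(\rho)-M_T(\rho_\star)\|_{-\beta}\le\frac{T^{-1/2}+\|\rho-\rho_\star\|}{T^{1/5}}.$$

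(d) *In $H^{-\beta}$, $W_T$ converges in law to a centered Gaussian element $W$ with $\operatorname{Var}\langle W,\phi\rangle=\varsigma(\phi)^2$. If $\phi_T$ is deterministic and bounded in $H^\beta$, and $\varsigma(\phi_T)\ge T^{-o(1)}$, then $\langle W_T,\phi_T\rangle/\varsigma(\phi_T)$ is asymptotically standard normal. Finally, $|\langle\mathcal L_{\rho_\star}h,\phi\rangle|\le C\varsigma(\phi)^{1/3}$ whenever $\|h\|,\|\phi\|\le1$.*

The proof is given in Appendix A.

## 3. Compatibility of the two hypotheses

### 3.1. Heuristic considerations

Under (H1), the gradient at an equilibrium is much smaller in the dual space $\mathcal X'$ than in $H^{-\beta}$. If $\xi_\star$ has finite support, positivity of the mixing measures confines the direction of the drift in (2.2) to a compact set. The direction of the noise is tight as well, and the noise is too rough to cancel the drift. On compact sets of directions the two norms are comparable, which is the obstruction.

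### 3.2. Finite and infinite mixtures

**Theorem 3.1.** *Let $d\ge1$.*

(i) *Suppose that $\xi_\star$ has finite support. For every $\delta>0$ there is $\varepsilon>0$ such that, for all large $T$,*

$$\mathbb P\big[\mathcal A_T(\rho)\text{ vanishes on a subspace of accuracy }\varepsilon\text{ for some }\rho\in\mathcal K\big]\le\delta.$$

*In particular, for any manifolds satisfying* (H1), *the probability in* (H2) *tends to zero.*

(ii) *If $\xi_\star$ has infinite support, there are manifolds contained in $\mathcal K$, and horizons, satisfying both* (H1) *and* (H2).

*Proof.* (i) We first show that the normalized errors form a relatively compact set. This step is a version of the moment comparison in [16, 17]. Let $y_i$ be the atoms of $\xi_\star$, put $\Pi(y)=\prod_i|y-y_i|^2$, and let $h=\rho_\star-\rho$ with $\rho=\chi*\xi\in\mathcal K$. Each moment of $\xi_\star-\xi$ is the integral of $h$ against a Hermite polynomial. The moments of bounded order are therefore at most $C\|h\|$.

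Given $\varphi\in C^2(\{|y|\le D\})$, choose a polynomial $P$ matching $\varphi$ and $\nabla\varphi$ at the $y_i$, with bounded degree and with coefficients at most $C\|\varphi\|_{C^2}$. Then $|\varphi-P|\le C\|\varphi\|_{C^2}\Pi$ on the ball. Since $\xi\ge0$ and $\int\Pi\,d\xi_\star=0$,

$$\Big|\int\varphi\,d(\xi-\xi_\star)\Big|\le\Big|\int P\,d(\xi-\xi_\star)\Big|+C\|\varphi\|_{C^2}\int\Pi\,d(\xi-\xi_\star)\le C\|\varphi\|_{C^2}\|h\|.$$

Taking $\varphi(y)=\partial^\alpha\chi(x-y)$ gives $|\partial^\alpha h(x)|\le C_\alpha\|h\|e^{-|x|^2/3}$ for every $\alpha$. By the Arzelà-Ascoli theorem, the closure $\mathcal H$ of the set of all $h/\|h\|$ is compact for $\|\cdot\|$. By Proposition 2.1(a), the set

$$\mathcal C=\{\mathcal L_\rho h:\rho\in\mathcal K,\ h\in\mathcal H\}\subset H^{-\beta}$$

is compact and does not contain zero. In particular, the cone $\mathbb R\mathcal C$ is closed.

We next show that $W\notin\mathbb R\mathcal C$ almost surely. Fix a nonzero $\zeta\in C_c^\infty$ and set

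$$\phi_j(x)=\frac{\zeta(x)\cos(jx_1)}{\kappa_Wj^2+\kappa_{FR}},\qquad\text{so that}\qquad L_\rho\phi_j=\zeta\cos(jx_1)+O(1/j).$$

The Riemann-Lebesgue lemma gives $\langle F,\phi_j\rangle\to0$ for every $F\in\mathbb R\mathcal C$. On the other hand, $\langle W,\phi_j\rangle$ is Gaussian with variance tending to $\frac12\int\rho_\star\mathfrak p_{\rho_\star}\zeta^2>0$. Hence, for every $t>0$,

$$\mathbb P[W\in\mathbb R\mathcal C]\le\liminf_j\mathbb P[|\langle W,\phi_j\rangle|<t]\le Ct.$$

We can thus choose a compact set $\mathcal W$, disjoint from $\mathbb R\mathcal C$, with $\mathbb P[W\in\mathcal W]>1-\delta/2$. The set

$$\mathcal S=\{tF+(1-t)F':F\in\mathcal W,\ F'\in\mathcal C,\ 0\le t\le1\}$$

is compact and does not contain zero. Since $\mathcal X$ is dense in $H^\beta$, there are $\varepsilon,\delta'>0$ such that

$$\|F\|_{\mathcal X'}>\varepsilon\|F\|_{-\beta}\qquad\text{whenever }\operatorname{dist}(F,\mathcal S)<2\delta'. \tag{3.1}$$

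By Proposition 2.1(d), $\operatorname{dist}(W_T,\mathcal W)<\delta'$ with probability at least $1-\delta/2$ for large $T$. Put $t=T^{-1/2}/(T^{-1/2}+\|h\|)$. Equation (2.2) and Proposition 2.1(b,c) give, uniformly in $\rho\in\mathcal K$,

$$\frac{\mathcal A_T(\rho)}{T^{-1/2}+\|h\|}=tW_T+(1-t)\,\mathcal L_\rho\frac h{\|h\|}+o_{\mathbb P}(1),$$

where the middle term is absent if $h=0$. With probability at least $1-\delta$, every $\mathcal A_T(\rho)$ therefore satisfies the strict inequality in (3.1). A functional that vanishes on a subspace of accuracy $\varepsilon$ satisfies the opposite inequality. This proves (i).

(ii) Fix $\varepsilon>0$. The functions $\chi_y$ with $|y|\le D$ span a dense subspace of $H^\beta$, because $\chi*F$ is analytic for every $F\in H^{-\beta}$. By compactness of the embedding of $\mathcal X$, some space $V=\operatorname{span}(\chi_{y_1},\dots,\chi_{y_J})$ with distinct centers in the ball has accuracy $\varepsilon/2$.

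Since $L^\infty(\xi_\star)$ is infinite dimensional, it contains $\varphi\ne0$ such that, with $h_0=\chi*(\varphi\xi_\star)$, the functional $F_0=\mathcal L_{\rho_\star}h_0$ vanishes on $V$. By injectivity $F_0\ne0$. Hence $\langle F_0,v_0\rangle=1$ for a multiple $v_0$ of some $\chi_{y_0}$ with $|y_0|\le D$. Define

$$\rho_\theta=\rho_\star-th_0+t^2\Big(\chi_{y_0}+\sum_{i=1}^J(1+\theta_i)\chi_{y_i}+\tfrac12|\theta|^2v_0\Big),\qquad|\theta|\le R.$$

The tangent space is spanned by the independent functions $v_i=\chi_{y_i}+\theta_iv_0$. For small $R$ it has accuracy $\varepsilon$, and for small $R$ and $t$ all the $\rho_\theta$ belong to $\mathcal K$. By Proposition 2.1, uniformly in $\theta$,

$$\langle\mathcal A_T(\rho_\theta),v_i\rangle\xrightarrow{\ \mathbb P\ }\langle\mathcal L_{\rho_\theta}(\rho_\star-\rho_\theta),v_i\rangle=t\big(\theta_i+O(t^{1/2})\big).$$

For small $t$, the limiting vector field points strictly outward on $|\theta|=R$. Brouwer's theorem then gives an equilibrium with $|\theta|<R$, with probability tending to one. It remains to take $\varepsilon_n=1/n$ and sufficiently large $T_n$. ∎

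The manifolds in (ii) depend on $\rho_\star$. They serve only to show that the assumption in (i) cannot be weakened. On the line, we now obtain existence on the Gaussian-mixture manifolds themselves.

## 4. Gaussian-mixture tangent spaces

From here on, $d=1$. Let $\mathcal M_k$ be the manifold of mixtures with $k$ distinct centers and positive weights.

### 4.1. Tangent directions

For $\mathbf m\in[-D,D]^n$, let $E(\mathbf m)$ be the $n$-dimensional space of real solutions of $\prod_i(\partial_x-m_i)H=0$, and put $V(\mathbf m)=E(\mathbf m)\chi$. When parametrized by initial data, the elements of $V(\mathbf m)$ depend continuously on $\mathbf m$ in the norm $\|\cdot\|$.

For distinct $m_i$, the space $V(\mathbf m)$ is spanned by the $\chi_{m_i}$. For $\mathbf m=0$ it is $\mathcal P_{n-1}\chi$, where $\mathcal P_N$ denotes the polynomials of degree at most $N$. The tangent space of $\mathcal M_k$ at a mixture with centers $\mathbf y$ is $V(\mathbf y,\mathbf y)$, with $n=2k$.

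**Proposition 4.1.** *Let $n\ge2$ and $\mathbf m,\mathbf m'\in[-D,D]^n$. Distances refer to $\|\cdot\|$.*

(a) *For $\rho\in\mathcal K$, and for $v\in\mathcal P_N\chi$ with $N\le n$,*

$$\operatorname{dist}(\rho,V(\mathbf m))\le C^nn^{-n/2},\qquad\operatorname{dist}(v,V(\mathbf m))\le C^nn^{-(n-N)/2}\|v\|.$$

(b) *If $h=\chi*\nu$ for a finite signed measure $\nu$ on $[-D,D]$, the moments of $\nu$ of order at most $n$ are bounded by $C^nn^{n/2}(\|h\|\|h\|_{L^1})^{1/2}$.*

(c) *If $v\in V(\mathbf m)$ and $S\subset[-\sqrt n,\sqrt n]$ has measure at least $\sqrt n$, then $\|v\|\le C^n\|v\|_{L^2(S)}$.*

(d) *For every $h\in V(\mathbf m')$ there is a smooth $\omega>0$ with $|\omega'|\le C(\log n)\,\omega$ and $\omega h\in V(\mathbf m)$.*

This is proved in Appendix B. Since Hermite functions are total in $H^\beta$, part (a) shows that the manifolds $\mathcal M_k$ satisfy (H1) as $k\to\infty$. By Theorem 3.1(i), for a finite true mixture the largest number of components of an equilibrium in $\mathcal K$ is therefore bounded in probability.

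### 4.2. Stability

We now impose the following condition.

- **(R)** Either $\kappa_W=0$, or $\log f(\cdot;r)$ is Lipschitz with a constant $\Lambda$ independent of $r$.

The second alternative includes the usual inverse-power kernels $f(z;r)\propto(1+z^2/s_r^2)^{-q}$ of [10], with scales $s_r$ bounded below.

**Proposition 4.2.** *Under* (R), *there are an integer $n_0$ and events $G_T$ with $\mathbb P[G_T]\to1$ on which the following holds. There are bilinear forms $\mathsf b_\rho$, continuous in $\rho\in\mathcal K$, such that*

$$|\mathsf b_\rho(h,v)-\langle\mathcal L_{T,\rho}h,v\rangle|\le T^{-1/2}\|h\|\|v\|, \tag{4.1}$$

*and such that, for all $n\ge n_0$, $\mathbf m,\mathbf m'\in[-D,D]^n$ and $h\in V(\mathbf m')$,*

$$\sup_{v\in V(\mathbf m),\ \|v\|=1}\mathsf b_\rho(h,v)\ge C^{-n}\|h\|. \tag{4.2}$$

Appendix C contains the proof. Since the two spaces have the same dimension, (4.2) also holds with the roles of $h$ and $v$ exchanged. Shrinking $G_T$ according to Proposition 2.1(c), we may assume that on $G_T$

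$$|\langle\mathcal A_T(\rho),v\rangle-\mathsf b_\rho(\rho_\star-\rho,v)|\le\delta_T\|v\|,\qquad\delta_T=T^{-1/2}(\log T)^5. \tag{4.3}$$

We record one consequence. On $G_T$, for $n\ge n_0$, $\rho\in\mathcal K$ and $\tilde\rho\in\mathcal K\cup V(\mathbf m')$,

$$\mathcal A_T(\rho)=\mathsf b_\rho(\tilde\rho-\rho,\cdot)\ \text{ on }V(\mathbf m)\quad\Longrightarrow\quad\|\rho_\star-\tilde\rho\|\le C^n(n^{-n/2}+\delta_T). \tag{4.4}$$

Indeed, Proposition 4.1(a) gives $\rho_\star-\tilde\rho=h_1+h_2$ with $h_1\in V(\mathbf m')$ and $\|h_2\|\le C^nn^{-n/2}$. By (4.3), $|\mathsf b_\rho(h_1,v)|\le(\delta_T+C\|h_2\|)\|v\|$ on $V(\mathbf m)$, and (4.2) then bounds $\|h_1\|$. With $\tilde\rho=\rho$, (4.4) applies to every equilibrium in $\mathcal K$ with at least $n/2$ components.

## 5. The critical number of components

### 5.1. Heuristic considerations

An equilibrium with $k$ components matches $2k$ generalized moments of the mixing measure. The moment of order $j$ is observed with an error of about $\sqrt{j!/T}$. One therefore expects the observed moments to remain those of a positive measure until $(2k)!\approx T$. The difficulty is that the functions defining these moments depend on the solution and on the event history. Proposition 4.2 controls this dependence.

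### 5.2. Threshold and error

**Theorem 5.1.** *Let $d=1$ and assume* (R). *There are constants $k_0,A,C$ such that, with $k_T^\pm=k_T(1\pm A/\log k_T)$, each of the following holds with probability tending to one.*

(i) *No manifold $\mathcal M_k$ with $k\ge k_T^+$ has an equilibrium in $\mathcal K$.*

(ii) *If $\xi_\star$ has infinite support and $k\ge k_0$ is fixed, then $\mathcal M_k$ has an equilibrium in $\mathcal K$.*

(iii) *If $\xi_\star$ has a nonzero absolutely continuous part, then every $\mathcal M_k$ with $k_0\le k\le k_T^-$ has an equilibrium in $\mathcal K$. Moreover, for all $k\ge k_0$, every equilibrium $\rho\in\mathcal M_k\cap\mathcal K$ satisfies*

$$(Ck)^{-k}\le\|\rho-\rho_\star\|_{L^1}\le\|\rho-\rho_\star\|_{L^1}+\|\rho-\rho_\star\|_{H^\beta}\le(C/k)^k. \tag{5.1}$$

*Proof.* We treat non-existence, existence and the error bounds in turn.

**Non-existence.** Write $K=k_T$, $n=2\lceil k_T^+\rceil$ and $N=\lceil2K+AK/\log K\rceil$. For large $T$, we have $N<n\le3K$ and

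$$n^{-n/2}\le N^{-N/2}\le T^{-1/2}e^{-AK/2},\qquad n^{-(n-N)/2}\le K^{1/2}e^{-AK/2}. \tag{5.2}$$

Also $(\log T)^5\le e^K=T^{o(1)}$. The constants $C_1,C_2,C_3$ below do not depend on $A$.

Since $\dim\mathcal P_N>\dim\mathcal P_{N-1}$, there is a deterministic $v_T\in\mathcal P_N\chi$ with $\|v_T\|=1$ and

$$\langle\mathcal L_{\rho_\star}h,v_T\rangle=0\qquad\text{for all }h\in\mathcal P_{N-1}\chi.$$

We show that an equilibrium forces the noise in this one direction to be improbably small. Work on the intersection of $G_T$ with the event $\|\mathcal L_{T,\rho_\star}-\mathcal L_{\rho_\star}\|\le T^{-c}$. For small $c$, its probability tends to one.

Suppose that $\rho\in\mathcal K$ is an equilibrium with at least $n/2$ components. Then $\mathcal A_T(\rho)$ vanishes on some $V(\mathbf m)$ with $\mathbf m\in[-D,D]^n$. Put $h=\rho_\star-\rho$. By (4.4) and (2.2), both $\|h\|$ and $\|\mathcal A_T(\rho)\|_{-\beta}$ are at most $e^{C_1K}T^{-1/2}$. Proposition 2.1(a,c) then gives

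$$\|\mathcal A_T(\rho)-M_T(\rho_\star)-\mathcal L_{\rho_\star}h\|_{-\beta}\le T^{-1/2-c}.$$

Furthermore,

$$|\langle\mathcal A_T(\rho),v_T\rangle|\le C\|\mathcal A_T(\rho)\|_{-\beta}\operatorname{dist}(v_T,V(\mathbf m)),\qquad|\langle\mathcal L_{\rho_\star}h,v_T\rangle|\le C\operatorname{dist}(h,\mathcal P_{N-1}\chi).$$

Proposition 4.1(a) and (5.2) now yield

$$|\langle W_T,v_T\rangle|\le e^{(C_2-A/2)K}. \tag{5.3}$$

To bound the variance from below, apply the transposed form of (4.2) with both spaces equal to $\mathcal P_N\chi$. On our event, (4.1) shows that $\mathsf b_{\rho_\star}$ differs from $\langle\mathcal L_{\rho_\star}\cdot,\cdot\rangle$ by $O(T^{-c})$. Hence $\langle\mathcal L_{\rho_\star}h_1,v_T\rangle\ge C^{-n}$ for some $h_1$ with $\|h_1\|=1$. By Proposition 2.1(d), the deterministic number $\varsigma(v_T)$ is at least $e^{-C_3K}$, and $\langle W_T,v_T\rangle/\varsigma(v_T)$ is asymptotically standard normal. If $A>2(C_2+C_3)$, the probability of (5.3) tends to zero. This proves (i).

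**Existence.** We use the Markov-Krein theorem on lower principal representations [6, Chapter II], in the following form. Let $U\subset C([-D,D])$ have dimension $2k$, and suppose that each nonzero element has at most $2k-1$ zeros. Let $\Gamma$ be a linear functional that is strictly positive on the nonzero nonnegative elements of $U$. Then exactly one positive measure with at most $k$ atoms represents $\Gamma$, and it has exactly $k$ atoms, all in $(-D,D)$.

Work on $G_T$, with $n=2k\ge n_0$. Fix $\rho\in\mathcal K$ and $-D\le y_1\le\dots\le y_k\le D$. For $v\in V(\mathbf y,\mathbf y)$, define

$$u_v(z)=\mathsf b_\rho(\chi_z,v),\qquad\Gamma(v)=\langle\mathcal A_T(\rho),v\rangle+\mathsf b_\rho(\rho,v).$$

Let $z_1<\dots<z_n$ be points of $[-D,D]$ with gaps at least $\Delta>0$. By the transposed form of (4.2), some $h=\sum_ic_i\chi_{z_i}$ with $\|h\|=1$ satisfies $\sum_ic_iu_v(z_i)\ge C^{-n}\|v\|$. The number $c_i$ is the integral of the $i$-th Lagrange polynomial against the mixing measure of $h$. The absolute values of the coefficients of that polynomial sum to at most

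$$\frac{(1+D)^{n-1}}{\Delta^{n-1}(i-1)!\,(n-i)!}\le C^n(n\Delta)^{1-n}.$$

Bounding $c_i$ by Proposition 4.1(b), we obtain

$$\max_i|u_v(z_i)|\ge C^{-n}(n\Delta)^{n-1}n^{-n/2}\|v\|. \tag{5.4}$$

In particular, $v\mapsto u_v$ is injective, and its range is a space $U$ of the required type.

We claim that

$$\int|u_v|\,d\xi_\star\ge\gamma_n\|v\| \tag{5.5}$$

with a deterministic $\gamma_n\in(0,n^{-n/2}]$. In case (ii), fix $n$ disjoint closed subintervals of $[-D,D]$ with positive $\xi_\star$-mass, and apply (5.4) to a minimizer of $|u_v|$ in each. In case (iii), $\xi_\star$ dominates a multiple of Lebesgue measure on a set of positive measure. Markov's inequality then gives $|u_v|\le C\int|u_v|\,d\xi_\star$ on a set of measure at least $c$. Such a set contains $n$ points with gaps at least $c/(2n)$. Thus, in case (iii), we may take $\gamma_n=C^{-n}n^{-n/2}$.

Suppose that $\delta_T<\gamma_n$. If $v\ne0$ and $u_v\ge0$ on $[-D,D]$, then (4.3) and (5.5) give

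$$\Gamma(v)\ge\int u_v\,d\xi_\star-\delta_T\|v\|>0.$$

Let $\tilde\xi$ be the Markov-Krein measure of $\Gamma$, let $\tilde{\mathbf y}$ list its atoms in increasing order, and put $\tilde\rho=\chi*\tilde\xi$. The representation reads

$$\mathcal A_T(\rho)=\mathsf b_\rho(\tilde\rho-\rho,\cdot)\qquad\text{on }V(\mathbf y,\mathbf y). \tag{5.6}$$

By (4.4), $\|\tilde\rho-\rho_\star\|\le C^nn^{-n/2}$. For $k\ge k_0$, with $k_0$ large, the mass of $\tilde\rho$ therefore lies in $[a,b]$, so that $\tilde\rho\in\mathcal K$.

The map $(\mathbf y,\rho)\mapsto(\tilde{\mathbf y},\tilde\rho)$ thus sends a compact convex set into itself. To see that it is continuous, take a convergent sequence of inputs. Any weak limit point of the measures $\tilde\xi$ has at most $k$ atoms and satisfies (5.6) for the limiting input. It is therefore the Markov-Krein measure of that input. Since this measure has exactly $k$ atoms, the ordered atoms converge as well.

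Schauder's theorem gives a fixed point. There, $\rho\in\mathcal M_k\cap\mathcal K$ has centers $\mathbf y$, and (5.6) is the equilibrium equation.

For fixed $k$, the condition $\delta_T<\gamma_n$ holds for large $T$, which proves (ii). In case (iii), for $k\le k_T^-$,

$$\delta_T/\gamma_{2k}\le(Ck)^k\delta_T\le(Ce^{-A})^{k_T}(\log T)^5.$$

The right-hand side tends to zero if $A$ is large enough. This proves the existence statement in (iii).

**Error bounds.** Fix $A$ as above. By (i), we need only consider $k\le k_T^+$. For large $C$, the convex function $k\log(k/C)$ vanishes at zero and is at most $\frac12\log T-k_T$ at $k_T^+$. Hence $\delta_T\le(C/k)^k$ throughout this range. With $h=\rho_\star-\rho$, (4.4) gives $\|h\|\le(C/k)^k$, which is the upper bound in (5.1).

For the lower bound, let $\rho=\chi*\xi$ have centers $y_i$, and put $\Pi(y)=\prod_i(y-y_i)^2$. The measure $\xi_\star$ dominates a multiple of the uniform law on some set of positive measure. Under that law, the mean of $\log|y-y_i|$ is bounded below uniformly in $y_i$. Jensen's inequality gives $\int\Pi\,d\xi_\star\ge C^{-k}$. Since $\int\Pi\,d\xi=0$, Proposition 4.1(b) implies

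$$C^{-k}\le\int\Pi\,d(\xi_\star-\xi)\le C^kk^k\big(\|h\|\|h\|_{L^1}\big)^{1/2}.$$

Inserting $\|h\|\le(C/k)^k$ yields $\|h\|_{L^1}\ge(Ck)^{-k}$. ∎

In case (iii), take $k\sim\alpha\log T/\log\log T$. If $0<\alpha<1/2$, then with probability tending to one equilibria exist in $\mathcal K$, and all of them have error $T^{-\alpha+o(1)}$. If $\alpha>1/2$, there are none. The choice $k=\lfloor k_T(1-(\log k_T)^{-1/2})\rfloor$ requires no knowledge of $\rho_\star$ and gives error $T^{-1/2+o(1)}$.

By (ii) and a diagonal choice of horizons, under (R) the dichotomy of Theorem 3.1 also holds for the manifolds $\mathcal M_k$ themselves.

## 6. Discussion

Refining the manifolds improves the projected estimator only until its equations lose their solutions in $\mathcal K$. For a finite true mixture, this happens at an accuracy that is bounded away from zero in probability. In the setting of Theorem 5.1(iii), it happens just as the error becomes nearly parametric. Beyond the threshold, no trajectory can converge to a point of $\mathcal M_k\cap\mathcal K$. This suggests an explanation for the collapse of components observed in [2], although those experiments are planar.

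We do not prove convergence of trajectories, and we make no assertion about equilibria outside $\mathcal K$. Theorem 3.1 does not exclude consistent equilibria with few components. When $\kappa_W>0$, Theorem 5.1 does not cover Gaussian spatial triggering kernels or the Poisson case. The critical number of components for $d\ge2$ also remains open. There, collinear centers show that (H1) is no longer automatic.

## Appendix A. Stochastic estimates

This appendix proves Proposition 2.1. Put

$$Q_\rho=\frac{(\rho,\nabla\rho)}{\rho+B_t},\qquad J\phi=(\kappa_{FR}\phi-\kappa_W\Delta\phi,\,-\kappa_W\nabla\phi).$$

The integrand in (2.2) is $Q_\rho\cdot J\phi$, and $\sup|J\phi|\le C\|\phi\|_{H^\beta}$. By (2.1),

$$|Q_\rho|\le C(1+|x|),\qquad|Q_\rho-Q_\gamma|\le C(1+|x|)\frac{e^{-|x|^2/4}}{\rho+B_t}\|\rho-\gamma\|.$$

Taking a geometric mean for the first estimate below, and using $\lambda_\star\le Ce^{2D|x|}(\rho+B_t)$ for the second, we obtain

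$$|Q_\rho-Q_\gamma|\le Ce^{|x|^2/5}\|\rho-\gamma\|^{1/2},\qquad\lambda_\star|Q_\rho-Q_\gamma|\le Ce^{-|x|^2/5}\|\rho-\gamma\|. \tag{A.1}$$

### A.1. The drift

The norm bounds in (a) follow by integrating the bound on $Q_\rho$ and the first bound in (A.1) against $e^{-|x|^2/4}$. Both remain valid with $B^\circ$ in place of $B$.

For injectivity we follow [2, Appendix B]. The case $\kappa_W=0$ is immediate. Otherwise, if $\mathcal L_\rho h=0$, the locally bounded function $s=\mathfrak p_\rho h/\rho$ solves $L_\rho s=0$ in distributions, and is therefore smooth. Kato's inequality gives

$$\kappa_{FR}\int\zeta\rho|s|\le\kappa_W\int|s|\,\nabla\cdot(\rho\nabla\zeta)$$

for nonnegative $\zeta\in C_c^\infty$. Since $(1+|x|)\rho|s|$ is integrable, dilating a cutoff shows that $s=0$. Hence $h=0$.

For (b), let $B_t^\tau$ be the excitation due to families founded in $(t-\tau,t)$. For $t\ge\tau$, this field is stationary and $\tau$-dependent in time, and $B_t^\tau\le B_t\le B_t^\circ$. Summing over generations,

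$$\mathbb E\int(B_t^\circ-B_t^\tau)\,dx\le b\sum_{j\ge1}\mathfrak n^j\int_\tau^\infty g^{*j}\le b\sum_{j\ge1}j\,\mathfrak n^j\int_{\tau/j}^\infty g\le C\tau^{1-p}.$$

The function $B\mapsto\rho^2/(\rho+B)$ is 1-Lipschitz, and the time average of $\rho/(\rho+B^\tau_t)$ has variance at most $C\tau/T$. Consequently,

$$\mathbb E\int\rho\,|\mathfrak p_{T,\rho}-\mathfrak p_\rho|\,dx\le C\big(\tau^{1-p}+\sqrt{\tau/T}\big).$$

For $|u|\le1$, Hölder's inequality and the integrability of $\rho^{-1/2}e^{-3|x|^2/10}$ give

$$\int|u|e^{-|x|^2/5}\,dx\le\int|u|^{1/3}e^{-|x|^2/5}\,dx\le C\Big(\int\rho|u|\,dx\Big)^{1/3}. \tag{A.2}$$

With $\tau=\sqrt T$, we conclude that

$$\mathbb E\int|\mathfrak p_{T,\rho}-\mathfrak p_\rho|\,e^{-|x|^2/5}\,dx\le CT^{-c}. \tag{A.3}$$

This proves the first claim in (b). The second follows from (a) and compactness of $\mathcal K$.

### A.2. The martingale

Put

$$Y_\rho=\frac{T\,(M_T(\rho)-M_T(\rho_\star))}{(1+T\|\rho-\rho_\star\|)^{1/2}}.$$

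If $\sup|J\phi|\le1$, then $\pm\langle Y_\rho,\phi\rangle=\iint H\,d\tilde\eta$ for a predictable $H$. By (A.1) and the bound on $Q_\rho$,

$$\iint(e^H-1-H)\lambda_\star\,dx\,dt\le\iint H^2e^{|H|}\lambda_\star\,dx\,dt\le C.$$

The exponential supermartingale therefore gives $\mathbb E\exp|\langle Y_\rho,\phi\rangle|\le C$.

By Taylor expansion of the entire map $y\mapsto\chi_y$, the moments of $\xi$ of order at most $C\log T$, known to precision $T^{-C}$, determine $\chi*\xi$ to within $1/T$. Thus $\mathcal K$ has a $1/T$-net of log-cardinality at most $C(\log T)^{d+1}$. Apply the exponential bound to the real and imaginary parts of $e^{iz\cdot x}$, divided by $C(1+|z|^2)$. The Fourier formula for the $H^{-\beta}$ norm gives

$$\mathbb E\max_{\text{net}}\|Y_\rho\|_{-\beta}^2\le C(\log T)^{2d+2}\int(1+|z|^2)^{2-\beta}\,dz\le C(\log T)^{2d+2}.$$

By (A.1), we also have $\|M_T(\rho)-M_T(\gamma)\|_{-\beta}\le Z_T\|\rho-\gamma\|$ for all $\rho,\gamma\in\mathcal K$, where

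$$Z_T=\frac CT\iint e^{-|x|^2/5}\lambda_\star^{-1}\,(d\eta+\lambda_\star\,dt\,dx)$$

has bounded mean. Hence $\sup_{\mathcal K}\|Y_\rho\|_{-\beta}\le(\log T)^{d+2}$ with probability tending to one. Together with the tightness of $W_T$, proved next, this implies (c).

Let $(e_i)$ be an orthonormal basis of $H^\beta$. Then $\mathbb E\langle W_T,e_i\rangle^2\le\int\rho_\star(L_{\rho_\star}e_i)^2$. These bounds are summable, because $\sum_i(L_{\rho_\star}e_i(x))^2\le C(1+|x|)^2$. Thus $(W_T)$ is tight in $H^{-\beta}$.

For $\phi_T$ bounded in $H^\beta$, the martingale $\langle W_T,\phi_T\rangle$ has predictable variation

$$\int\rho_\star\,\mathfrak p_{T,\rho_\star}(L_{\rho_\star}\phi_T)^2\,dx=\varsigma(\phi_T)^2+O_{\mathbb P}(T^{-c}),$$

by (A.3). The expected sum of its absolute cubed jumps is $O(T^{-1/2})$. The martingale central limit theorem under Lyapunov's condition [5, Chapter VIII] gives the limits in (d). The last assertion of (d) follows from (A.2), applied to a multiple of the bounded function $\mathfrak p_{\rho_\star}L_{\rho_\star}\phi$.

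## Appendix B. Exponential sums

This appendix proves Proposition 4.1. We repeatedly use Rolle's bound: a nonzero element of $E(\mathbf m)$ has at most $n-1$ real zeros.

### B.1. Approximation and inverse estimates

The Hermite polynomials satisfy $\int\chi_y\mathrm{He}_j=y^j$ and $\partial_z^j\chi_z|_{z=0}=\mathrm{He}_j\chi$. Cauchy's estimate for their generating function gives $|\mathrm{He}_j(x)|\le j^{j/2}e^{j/2+\sqrt j|x|}$. By the Cauchy-Schwarz inequality, for $j\le N\le n$,

$$\int|h\,\mathrm{He}_j|\,dx\le C^nn^{N/2}\big(\|h\|\|h\|_{L^1}\big)^{1/2}. \tag{B.1}$$

This proves (b).

For complex $z$, we have $\|\chi_z\|\le Ce^{C|z|^2}$. Interpolate $z\mapsto\chi_z$ at the nodes $m_i$, counted with multiplicity. The interpolant takes values in the complexification of $V(\mathbf m)$. For $|z|\le D+1$, the remainder is

$$\frac1{2\pi i}\oint_{|\zeta|=D+1+\sqrt n}\ \prod_{l=1}^n\frac{z-m_l}{\zeta-m_l}\ \frac{\chi_\zeta}{\zeta-z}\,d\zeta,$$

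whose norm is at most $C^nn^{-n/2}$. Integration against $\xi$ gives the first bound in (a). Cauchy's formula on $|z|=1$ gives the same bound for the distance from $\mathrm{He}_j\chi/j!$ to $V(\mathbf m)$. The second bound in (a) now follows from (B.1) and the expansion $v=\sum_{j\le N}(\int v\,\mathrm{He}_j)\,\mathrm{He}_j\chi/j!$.

For (c), we use the Turán-Nazarov inequality [9]. For $H\in E(\mathbf m)$, an interval $I$ and a measurable $S'\subset I$,

$$\sup_I|H|\le e^{D|I|}(C|I|/|S'|)^{n-1}\sup_{S'}|H|.$$

Repeated exponents are covered by continuity. If $S'\subset I_n=[-\sqrt n,\sqrt n]$ and $|S'|\ge\sqrt n/2$, it follows that

$$|H(x)|\le C^ne^{(2D+\sqrt n)|x|}\sup_{S'}|H|\le C^ne^{x^2/8}\sup_{S'}|H|. \tag{B.2}$$

Rolle's bound for $H'\in E(\mathbf m)$ gives $\int_{I_n}|H'|\le2n\sup_{I_n}|H|$. Hence $|H'|\le2\sqrt n\sup_{I_n}|H|$ on at least half of $I_n$. Applying (B.2) to $H'$ and iterating, we obtain its final bound for the first $\lceil\beta\rceil$ derivatives of $H$ as well. For $v=H\chi$, Chebyshev's inequality gives $|H|\le C^n\|v\|_{L^2(S)}$ on at least half of $S$. Taking this set as $S'$ proves (c).

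### B.2. Comparison with polynomials

Let $H\in E(\mathbf m)$ be nonzero. We show that there is a nonzero $P\in\mathcal P_{n-1}$ such that

$$|HP'-H'P|\le\ell\,HP\quad\text{on }\mathbb R,\qquad\ell=C\log n. \tag{B.3}$$

For nonzero analytic functions, (B.3) says exactly that $H/P$ extends to a positive function whose logarithm is $\ell$-Lipschitz. The condition passes to limits once $P$ is normalized. We may therefore assume that $H=\sum_ic_ie^{m_ix}$, with distinct exponents and nonzero coefficients.

We count complex zeros by the argument principle, as in [11, Part III]. Consider a long rectangle with horizontal sides $\operatorname{Im}z=\pm Y$ free of zeros. On each horizontal side, the argument of $H$ changes by at most $\pi(n-1)$, because Rolle's bound applies to $\operatorname{Re}(e^{i\theta}H(x\pm iY))$ for every $\theta$. In the limit, the vertical sides contribute at most $4DY$ in total. The strip thus contains at most $n-1+2DY/\pi$ zeros.

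List the zeros $z_i$ with multiplicity, by increasing $|\operatorname{Im}z_i|$ and with conjugates adjacent. Let $P$ have the first $n-1$ zeros, or the first $n-2$ if a conjugate pair would otherwise be split. Then $P$ is real, and the $j$-th omitted zero satisfies $|\operatorname{Im}z|\ge cj$. We choose the sign of $P$ so that $H/P>0$ on $\mathbb R$.

We need two classical estimates.

- Tijdeman's growth bound [14]: for discs with a common center and $\gamma>1$, the maximum modulus of $H\in E(\mathbf m)$ satisfies $M(\gamma R)\le\frac{\gamma^n-1}{\gamma-1}e^{(\gamma+1)DR}M(R)$.
- Landau's lemma [15, §3.9]: if $|H|<e^M|H(z_0)|$ on $|z-z_0|\le R$, with $M>1$, then

$$\Big|\frac{H'}H(z)-\sum_{|z_i-z_0|\le R/2}\frac1{z-z_i}\Big|\le\frac{CM}R\qquad\text{for }|z-z_0|\le R/4.$$

Fix a real $x$ with $H(x)\ne0$, and let $z_0$ maximize $|H|$ on $|z-x|\le n$. The growth bound with $\gamma=5$ allows us to apply Landau's lemma with $R=4n$ and $M=Cn$. Zeros of $P$ outside the disc $|z-z_0|\le2n$ are at distance at least $n$ from $x$. Omitted zeros inside this disc have $|\operatorname{Im}z|\le3n$, and hence index $j\le Cn$. Therefore

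$$\Big|\frac{H'}H(x)-\frac{P'}P(x)\Big|\le C+\frac{n-1}n+\sum_{j\le Cn}\frac1{cj}\le C\log n.$$

This proves (B.3).

### B.3. Comparison between two sets of centers

We next show that, up to sign, every nonzero $P_0\in\mathcal P_{n-1}$ arises in (B.3) from some nonzero element of $E(\mathbf m)$. For $H$ in the unit sphere of $E(\mathbf m)$, let $\Phi(H)$ be the set of $P\in\mathcal P_{n-1}$ satisfying (B.3) and $\int_0^1HP=1$. These sets are nonempty and convex. They are uniformly bounded, since $\int_0^1|HP|=1$. The graph of $\Phi$ is closed, and $\Phi(-H)=-\Phi(H)$.

Suppose that the line $\mathbb RP_0$ meets no $\Phi(H)$. For each $H$, some linear functional then vanishes at $P_0$ and is positive on $\Phi(H)$. It remains positive on $\Phi(\tilde H)$ for $\tilde H$ near $H$. A partition of unity gives a continuous choice $\lambda_H$ of such functionals. The functional $\lambda_H-\lambda_{-H}$ is still positive on $\Phi(H)$, and is therefore nonzero. We obtain an odd, continuous, nowhere vanishing map from an $(n-1)$-sphere to a space of dimension $n-1$. This contradicts the Borsuk-Ulam theorem.

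To prove (d), pass from $h/\chi\in E(\mathbf m')$ to a polynomial by (B.3), and from that polynomial to an element of $E(\mathbf m)$.

## Appendix C. Stability of the projected equations

This appendix proves Proposition 4.2. We first control the weight generated by the event history. The rest of the argument is deterministic.

### C.1. Regularity of the weight

If $\kappa_W=0$, put $\tau_1=0$. Otherwise, let $\tau_1<\tau_2<\dots$ be the times of immigrants located in $[-1,1]$ whose marks satisfy $\kappa(r)f(0;r)\ge c$. For small $c$, they form a Poisson process of positive rate. Define

$$w=\frac1T\int_{\tau_1}^T\frac{dt}{\rho+B_t},\qquad\mathsf b_\rho(h,v)=\int\rho\,w\,h\,L_\rho v\,dx.$$

Since $0\le\mathfrak p_{T,\rho}-\rho w\le\tau_1/T$, (4.1) holds with probability tending to one. Continuity in $\rho$ follows from (A.1).

By the law of large numbers for the families, $T^{-1}\sum_{t_i\le T}\kappa(r_i)\le C$ with probability tending to one. When $\tau_1\le T/2$, the Cauchy-Schwarz inequality gives

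$$\frac1{4w(x)}\le\rho(x)+\frac1T\sum_{t_i\le T}\kappa(r_i)f(x-x_i;r_i). \tag{C.1}$$

In particular, $\int w^{-1}\le C$, so $w\ge c$ outside a set of measure one.

Suppose now that $\kappa_W>0$. Condition (R) implies $f\le\Lambda/2$, so (C.1) gives $w\ge c$ everywhere. It also implies that $\log B_t$ is $\Lambda$-Lipschitz, and that $B_t(0)\ge c(1+t-\tau_i)^{-p}$ for $t>\tau_i$. Hence, with probability tending to one,

$$\frac1T\int_{\tau_1}^TB_t(0)^{-2}\,dt\le\frac CT\sum_{\tau_i\le T}(1+\tau_{i+1}-\tau_i)^{2p+1}\le C.$$

It follows that $w(0)\le C$ and, almost everywhere,

$$|w'|\le\Lambda w+C|\rho'|e^{2\Lambda|x|}\le Cw. \tag{C.2}$$

Let $G_T$ be the intersection of these events, none of which depends on $\rho$.

### C.2. A first test function

Fix a nonzero $h\in V(\mathbf m')$, and take $v_1=\omega h\in V(\mathbf m)$ from Proposition 4.1(d).

If $\kappa_W=0$, normalize $\omega(0)=1$ and put $S=\{w\ge c\}\cap[-\sqrt n,\sqrt n]$. On $S$, we have $\rho w\ge C^{-n}$ and $C^{-n}\le\omega\le C^n$. Proposition 4.1(c) gives

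$$\mathsf b_\rho(h,v_1)=\kappa_{FR}\int\rho w\omega h^2\ge C^{-n}\|h\|_{L^2(S)}\|v_1\|_{L^2(S)}\ge C^{-n}\|h\|\|v_1\|,$$

which proves (4.2) in this case.

From now on, $\kappa_W>0$. Normalize $\omega(0)=w(0)$ and put $s=wh$ and $\Omega=\omega/w$, so that $v_1=\Omega s$. By (C.2), $|\Omega'|\le\ell\Omega$ with $\ell=C\log n\ge D+2$. Scale $h$ so that $\int\rho\Omega s^2=1$. Proposition 4.1(c) gives $\|h\|,\|v_1\|\le C^n$. It therefore suffices to find $v\in V(\mathbf m)$ with $\|v\|\le C^n$ and $|\mathsf b_\rho(h,v)|\ge C^{-n}$.

Integration by parts gives

$$\mathsf b_\rho(h,v)=\int\rho\,(\kappa_Ws'v'+\kappa_{FR}sv)\,dx. \tag{C.3}$$

With $I^2=\int\rho\Omega(s')^2$, we obtain $\mathsf b_\rho(h,v_1)\ge\kappa_W(I^2-\ell I)+\kappa_{FR}$. If $I\ge\ell$, we are done.

### C.3. A second test function

It remains to treat $I<\ell$. In this case $s$ varies slowly, and we use a duality argument in the spirit of Schatz [13]. The function $u=(\rho\Omega)^{1/2}s$ has unit $L^2$ norm. By (2.1),

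$$\|u'\|_{L^2}^2+\tfrac14\|xu\|_{L^2}^2-\tfrac12=\|u'+\tfrac x2u\|_{L^2}^2\le4\ell^2.$$

At least half of the mass of $u^2$ thus lies in $[-10\ell,10\ell]$, so $|u|\ge c\ell^{-1/2}$ at some point of this interval. Also $|u(x)-u(y)|\le3\ell|x-y|^{1/2}$. Hence there is an interval $J\subset[-11\ell,11\ell]$ of length $c\ell^{-3}$ on which $s$ has constant sign and $\rho|s|\ge e^{-C\ell^2}$.

Fix a Gevrey cutoff $0\le\zeta\le1$, supported in $[-2,2]$ and equal to one on $[-1,1]$, with $|\zeta^{(i)}|\le C^{i+1}(i!)^2$. Let $\psi$ be $\zeta$ rescaled from $[-2,2]$ to $J$. By the maximum principle, the Dirichlet problems on increasing intervals yield a solution of $L_\rho\phi=\psi$ with $0\le\phi\le1/\kappa_{FR}$.

Since $|(\rho\phi')'|\le C\rho$, the function $\rho\phi'$ has limits at $\pm\infty$. These vanish because $\phi$ is bounded. Integrating from infinity and using (2.1) gives $|\phi'|\le C$. Thus (C.3) applies to $\phi$, and

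$$|\mathsf b_\rho(h,\phi)|=\int\rho|s|\psi\,dx\ge e^{-C\ell^2}. \tag{C.4}$$

We now approximate $\phi$ by an element of $V(\mathbf m)$. Put $j=\lceil\ell^2\rceil$. The entire function $R=\rho/\chi$ satisfies $\operatorname{Re}R(z)\ge\cos(1)R(\operatorname{Re}z)$ and $|R'(z)|\le DR(\operatorname{Re}z)$ for $|\operatorname{Im}z|\le1/D$. Hence $R'/R$ is bounded on that strip. By Cauchy's estimates and the choice of $\zeta$, there is $Y=\ell^C\ge2j$ such that

$$|(\rho'/\rho)^{(i)}|+|\psi^{(i)}|\le Y^{i+1}\qquad\text{on }[-2j,2j],\quad i\le2j.$$

Differentiate the equation $\phi''=-(\rho'/\rho)\phi'+(\kappa_{FR}\phi-\psi)/\kappa_W$. Leibniz's rule and induction give $|\phi^{(i)}|\le(CY^2)^{i+1}$ in the same range. Consequently, $\tilde\phi=\zeta(\cdot/j)\phi$ satisfies

$$\|\mathcal N^j\tilde\phi\|_{L^2}\le\ell^{Cj},\qquad\mathcal N=-\partial_x^2+x^2.$$

Let $v_0$ be the $L^2$ projection of $\tilde\phi$ onto $\mathcal P_{\lfloor n/2\rfloor}\chi$. This space is spanned by eigenfunctions of $\mathcal N$, and the remaining eigenvalues are at least $n$. For large $n$, it follows that

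$$\|\tilde\phi-v_0\|_{H^1}\le2n^{1/2-j}\ell^{Cj}\le e^{-c\ell^3}.$$

Proposition 4.1(c) gives $\|v_0\|\le C^n$. Proposition 4.1(a) then provides $v_2\in V(\mathbf m)$ with $\|v_2-v_0\|\le C^nn^{-n/4}$. Finally, $\phi-\tilde\phi$ and its derivative are bounded and vanish on $[-j,j]$. The remainder $\vartheta=\phi-v_2$ therefore satisfies

$$\int e^{-x^2/4}\big(\vartheta^2+(\vartheta')^2\big)\,dx\le e^{-c\ell^3}.$$

Since $I<\ell$ and $\rho/\Omega\le e^{C\ell^2}e^{-x^2/4}$, the Cauchy-Schwarz inequality in (C.3) gives $|\mathsf b_\rho(h,\vartheta)|\le e^{C\ell^2-c\ell^3}$. Together with (C.4), this shows that, for $n\ge n_0$,

$$|\mathsf b_\rho(h,v_2)|\ge\tfrac12e^{-C\ell^2}\ge C^{-n},\qquad\|v_2\|\le C^n.$$

This proves (4.2), and with it Proposition 4.2.
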